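# The one-step power-type method for general nonnegative tensors: a sharp perturbation bound and necessary and sufficient conditions for convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The largest eigenvalue of a nonnegative tensor $\mathcal A$ can be approached by applying one power step to each tensor $\mathcal A+\tau_k\mathcal E$, where $\mathcal E$ is the all-ones tensor and $\tau_k$ is a nonincreasing positive sequence with limit zero. We determine which sequences work. For each order $m\ge3$, the eigenvalue bounds converge to $\rho(\mathcal A)$ and the iterates converge, for every nonnegative tensor, if and only if $\sum\tau_k=\infty$ and $\tau_{k+\lceil\tau_k^{-\kappa}\rceil}/\tau_k\to1$ for all $\kappa\in[0,1)$. For each individual tensor with $\rho(\mathcal A)>0$, we characterize the sequences for which the iterates follow the perturbed Perron vectors with entrywise relative error tending to zero. The answer depends on a rational index $\nu$, for which $\rho(\mathcal A+\tau\mathcal E)-\rho(\mathcal A)\sim c\tau^{1/\nu}$. We give a combinatorial formula for $\nu$ that extends Rothblum's index theorem. We also prove that the best Hölder exponent of the spectral radius on nonnegative tensors of order $m$ and dimension $n$ is $1/(1+(m-1)+\cdots+(m-1)^{n-1})$.

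*MSC:* 15A18, 15A69, 65F15

*Keywords:* Nonnegative tensor; Eigenvalue; Perturbation; Index; Power method; Convergence

## 1. Introduction

Let $\mathcal A=(a_{i_1\cdots i_m})$ be a nonnegative tensor of order $m\ge2$ and dimension $n$. Following Qi [18] and Lim [15], we call $\lambda$ an eigenvalue of $\mathcal A$ if
$$\mathcal Ax^{m-1}=\lambda x^{[m-1]}$$
for some $x\ne0$. Here $(\mathcal Ax^{m-1})_i=\sum a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}$, and $x^{[m-1]}$ is the entrywise power. The spectral radius $\rho(\mathcal A)$ is the largest modulus of an eigenvalue.

Ng, Qi and Zhou [17] proposed a power method for $\rho(\mathcal A)$. Its convergence was proved for primitive tensors in [3] and for weakly primitive tensors in [9]. Lins [16] obtained convergence theorems for a wider class of maps having a positive eigenvector, and Hu and Qi [13] characterized the tensors that have one. A general tensor can be decomposed into weakly irreducible blocks, as in Hu, Huang and Qi [12]. It can also be replaced by the positive tensor $\mathcal A+\tau\mathcal E$, as in Zhou, Qi and Wu [22].

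Chen, Qi, Yang and Yang [4] developed the second approach and left two questions. First, their complexity bound assumes that $\rho(\mathcal A+\tau\mathcal E)-\rho(\mathcal A)=O(\tau)$, and they asked when this holds. Second, by analogy with interior-point methods, they proposed taking a single power step for each value $\tau_k=\theta^k$. Their convergence theorem for this method requires essential positivity, and they conjectured that less is needed.

In this paper we answer the first question and study the second for arbitrary nonincreasing sequences $\tau_k\to0$. The main results are the following.

1. The perturbation error has exact order $\tau^{1/\nu}$, where $\nu$ is obtained from an explicit system of linear inequalities (Theorem 3.2). The largest possible $\nu$ is $1+(m-1)+\cdots+(m-1)^{n-1}$, which is $2^n-1$ for $m=3$. A global perturbation bound holds with the corresponding exponent (Theorem 3.1).
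2. Both eigenvalue bounds converge to the spectral radius for every tensor exactly when $\sum\tau_k=\infty$ and $\tau_{k+1}/\tau_k\to1$ (Theorem 4.1). Among such sequences, one explicit choice gives the best rate for the upper bound on every tensor, up to logarithms (Theorem 4.2).
3. For each tensor with positive spectral radius, we find all sequences for which the iterates follow the Perron vectors of $\mathcal A+\tau_k\mathcal E$ entrywise, from every starting point and starting index (Theorem 5.1).
4. For $m\ge3$, we find all sequences for which the bounds and the iterates converge on every nonnegative tensor, including those of spectral radius zero (Theorem 5.2).

The first item contains tensor counterparts of the Ostrowski–Elsner bound [6] and of Rothblum's index theorem [19]. For weakly irreducible tensors, the first variation of $\rho$ was computed by Friedland and Gaubert [7], and we use their interpretation of the eigenvalue problem through Markov chains. The third item is modelled on the criteria of Hajek [10] and Tsitsiklis [20] for simulated annealing. In their linear stochastic setting the criterion is the divergence of a series. Here many tensors also require a regularity condition, which we identify exactly. Iterations with a vanishing perturbation go back to Halpern [11], and our use of Puiseux series follows Bewley and Kohlberg [1].

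Section 2 collects preliminaries. Section 3 treats the perturbed spectral radius. Sections 4 and 5 treat the eigenvalue bounds and the iterates. Section 6 gives an application to singular values and some examples.

We write $d=m-1$, $[n]=\{1,\dots,n\}$ and $\rho=\rho(\mathcal A)$, and $\mathbf 1$ is the all-ones vector. Products, quotients, logarithms and inequalities of vectors are entrywise, and $\operatorname{osc}\xi=\max_i\xi_i-\min_i\xi_i$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the tensor, the sequence and the initial vector, but not on $\tau$ or $k$. We write $f\sim g$ if $f/g\to1$, and $f\asymp g$ if $c\le f/g\le C$.

## 2. Preliminaries

**Definition 2.1.** The digraph of $\mathcal A$ has an arc $i\to j$ if $a_{i\alpha}>0$ for some $\alpha\in[n]^d$ containing $j$. The tensor is *weakly irreducible* if this digraph is strongly connected. Tensors of dimension one count as weakly irreducible. For $I\subset[n]$, the principal subtensor on $I$ is denoted by $\mathcal A_I$.

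**Lemma 2.1.** (See [9,21].) *The number $\rho$ is an eigenvalue with a nonnegative eigenvector. For nonzero $y\ge0$ and for $z>0$,*
$$\min_{y_i>0}\frac{(\mathcal Ay^d)_i}{y_i^d}\le\rho\le\max_i\frac{(\mathcal Az^d)_i}{z_i^d}.$$
*A weakly irreducible tensor has a positive eigenvector, unique up to scaling, and its eigenvalue is $\rho$.*

We work in the variables $X=x^{[d]}$. For $\alpha=(j_1,\dots,j_d)$ put
$$X^\alpha=(X_{j_1}\cdots X_{j_d})^{1/d},\qquad \xi(\alpha)=(\xi_{j_1}+\cdots+\xi_{j_d})/d,$$
and define
$$F(X)_i=\sum_\alpha a_{i\alpha}X^\alpha,\qquad \psi(X)=\sum_\alpha X^\alpha=\|x\|_1^d,\qquad F_\tau(X)=F(X)+\tau\psi(X)\mathbf 1 .$$
Thus $F_\tau(X)=(\mathcal A+\tau\mathcal E)x^d$. The map corresponding to $\mathcal A_I$ is denoted by $F_I$.

These maps preserve order and are homogeneous of degree one. Hence $F_\tau$ does not increase the Hilbert distance $d_H(X,Y)=\operatorname{osc}\log(X/Y)$.

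Let $G(X)_i=\sum_\alpha b_{i\alpha}X^\alpha$ be a map of this kind with no zero component. The *share* of a term at $Y>0$ is $w_{i\alpha}=b_{i\alpha}Y^\alpha/G(Y)_i$. The Jacobian of $G$ at $Y$ in logarithmic coordinates is the stochastic matrix $P_G(Y)$ given by $(P_G(Y)\xi)_i=\sum_\alpha w_{i\alpha}\xi(\alpha)$.

**Lemma 2.2.** (i) *With $P=P_G(Y)$,*
$$P\xi\le\log\frac{G(Ye^\xi)}{G(Y)}\le\log(Pe^\xi).$$

(ii) *If $d_H(X,Y)\le\omega$, then the shares at $X$ and the entries of $P_G(X)$ are within a factor $e^\omega$ of those at $Y$.*

**Proof.** The $i$th quotient in (i) equals $\sum_\alpha w_{i\alpha}e^{\xi(\alpha)}$. Jensen's inequality gives the lower bound, and the arithmetic–geometric mean inequality gives the upper bound. Part (ii) follows from the definition of a share. □

We shall use the following observation twice. Let $\Phi$ be nonexpansive for $d_H$, and suppose that $d_H(\Phi X,Y')\le(1-\theta)d_H(X,Y)+\epsilon$ whenever $d_H(X,Y)\le1$. Then for every $X>0$,
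$$d_H(\Phi X,Y')\le d_H(X,Y)-\theta\min\{d_H(X,Y),1\}+\epsilon. \tag{2.1}$$
Indeed, if $X=Ye^\xi$ and $\omega=\operatorname{osc}\xi>1$, apply the hypothesis to $Ye^{\xi/\omega}$, which is at distance $\omega-1$ from $X$.

**Lemma 2.3.** *Let $\omega_j,\epsilon_j\ge0$, $\theta_j\in[0,1]$, $\sum\theta_j=\infty$ and*
$$\omega_{j+1}\le\omega_j-\theta_j\min\{\omega_j,1\}+\epsilon_j .$$
*Suppose that $\sum_{j=a}^b\epsilon_j=o(1)\,(1+\sum_{j=a}^b\theta_j)$ as $a\to\infty$, uniformly in $b\ge a$. Then $\omega_j\to0$. The last hypothesis holds, in particular, if $\epsilon_j$ is $o(\theta_j)$ plus a summable sequence.*

**Proof.** Fix $\gamma\in(0,1/2)$, and consider indices so large that the factor $o(1)$ is at most $\gamma$. If $\omega_j\ge2\gamma$ on $[a,b]$, then
$$\omega_{b+1}\le\omega_a+\gamma-\gamma\sum_{j=a}^b\theta_j .$$
So $\omega_j<2\gamma$ infinitely often. A term following such a term is at most $4\gamma$, and the displayed inequality bounds the subsequent terms by $5\gamma$. □

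## 3. Perturbation of the spectral radius

### 3.1. The sharp Hölder exponent

Let $\|\mathcal A\|=\max_i\sum_\alpha|a_{i\alpha}|$. Put $N_0=0$, $N_j=1+dN_{j-1}$ and $N=N_n=1+d+\cdots+d^{n-1}$.

**Theorem 3.1.** *Let $\mathcal A,\mathcal B$ be nonnegative tensors of order $m$ and dimension $n$ with norms at most $M$. Then*
$$|\rho(\mathcal A)-\rho(\mathcal B)|\le2M^{1-1/N}\|\mathcal A-\mathcal B\|^{1/N}.$$
*For every $m$ and $n$, the exponent $1/N$ is best possible.*

**Proof.** We may assume that $\sigma=\rho(\mathcal B)-\rho(\mathcal A)>0$. Put $\delta=\|\mathcal A-\mathcal B\|$. Take a nonnegative eigenvector of $\mathcal B$ for $\rho(\mathcal B)$, numbered so that $1=x_1\ge\cdots\ge x_n$, and set $x_{n+1}=0$.

Suppose that $x_j>0$, and let $y=(x_1,\dots,x_j,0,\dots,0)$. By Lemma 2.1, some $i\le j$ satisfies $(\mathcal Ay^d)_i\le\rho(\mathcal A)x_i^d$. Also $(\mathcal Bx^d)_i\le(\mathcal Ay^d)_i+Mx_{j+1}+\delta$. Hence
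$$\sigma x_j^d\le Mx_{j+1}+\delta .$$
Put $t=\sigma/(2M)\le1/2$. If $\delta<Mt^N$, induction gives $x_{j+1}>2t^{N_j}-t^N\ge t^{N_j}$ for $1\le j\le n$. This contradicts $x_{n+1}=0$. Thus $\delta\ge Mt^N$, which is the required bound.

For sharpness, let
$$(\mathcal Ax^d)_i=x_1^{d-1}x_{i+1}\quad(i<n),\qquad(\mathcal Ax^d)_n=0, \tag{3.1}$$
and obtain $\mathcal B$ by adding $\delta x_1^d$ to the last component. With $t=\delta^{1/N}$, the vector $x_i=t^{N_{i-1}}$ is a positive eigenvector of $\mathcal B$ with eigenvalue $t$. So $\rho(\mathcal B)=\delta^{1/N}$, and letting $\delta\to0$ gives $\rho(\mathcal A)=0$. □

A related construction, giving eigenvectors with doubly exponential entries, appears in [8, Section 8.3].

### 3.2. The index of a tensor

For $\tau>0$ let $\lambda=\rho(\mathcal A+\tau\mathcal E)$ and $\sigma=\lambda-\rho$. Let $x(\tau)$ be the positive eigenvector with $\|x(\tau)\|_1=1$, and put $Z=x(\tau)^{[d]}/\tau$. Then
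$$\lambda Z=F(Z)+\mathbf 1,\qquad\psi(Z)=1/\tau. \tag{3.2}$$
We have $\sigma>0$ by Lemma 2.1, and $\sigma\to0$ as $\tau\to0$ by Theorem 3.1.

These functions of $\tau$ are semialgebraic [2], so they have convergent Puiseux expansions at $0$. Hence there are rational numbers $\nu>0$ and $h_i$ such that
$$\log\sigma=\frac1\nu\log\tau+\varphi_0(\tau),\qquad\log Z_i=-\frac{h_i}\nu\log\tau+\varphi_i(\tau), \tag{3.3}$$
where each $\varphi_i$ is a convergent power series in a root of $\tau$. In particular, $\varphi_i$ has bounded variation near $0$, and $\tau\varphi_i'(\tau)\to0$.

We call $\nu$ the *index* of $\mathcal A$ and $h_i$ the *height* of $i$. By (3.2), $\nu=\max_ih_i$. The limit $x^*=\lim_{\tau\to0}x(\tau)$ exists. It is a nonnegative eigenvector for $\rho$, with support $T=\{i:h_i=\nu\}$.

The shares of the terms in (3.2) are
$$p_{i\alpha}=\frac{a_{i\alpha}Z^\alpha}{\lambda Z_i},\qquad q_i=\frac1{\lambda Z_i}.$$
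They define a Markov chain. At $i$, it chooses $\alpha$ with probability $p_{i\alpha}$ and moves to a uniformly chosen entry of $\alpha$. With probability $q_i$ it instead *restarts*, moving to a state with distribution $x(\tau)$. Its transition matrix is
$$P=P_{F_\tau}(Z)=Q+q\,x(\tau)^{\top},$$
where $Q$ describes the moves other than restarts.

Let $H$ be the derivative of $-\log Z$ with respect to $\log\lambda$. Differentiating (3.2) and (3.3) gives
$$H=\mathbf 1+QH,\qquad H_i=\frac\lambda\sigma\,(h_i+o(1)). \tag{3.4}$$
Thus $H_i$ is the expected time of the first restart from $i$.

Let $P_*$ and $Q_*$ be the limits of $P$ and $Q$ as $\tau\to0$. A nonempty set $J$ is *closed* if $\sum_{j\in J}(Q_*)_{ij}=1$ for all $i\in J$.

**Definition 3.1.** A nonempty set $I$ is a *basic class* if $\mathcal A_I$ is weakly irreducible and $\rho(\mathcal A_I)=\rho$. An *exit* is a pair $(i,\alpha)$ such that $a_{i\alpha}>0$, $i$ lies in a basic class $I$, and $\alpha\notin I^d$. The union of the basic classes is denoted by $R$.

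If $\rho=0$, the basic classes are the singletons and every nonzero entry gives an exit. For $i$ in a basic class $I$, let $\ell_i=q_i+\sum_{\alpha\notin I^d}p_{i\alpha}$, so that
$$F_I(Z_I)_i=\lambda Z_i(1-\ell_i). \tag{3.5}$$

**Lemma 3.1.** *Suppose that $\rho>0$.*

(i) *Each basic class $I$ carries a positive probability vector $\pi$ such that*
$$\sum_{i\in I}\pi_i\log\frac{F_I(X)_i}{X_i}\ge\log\rho\qquad\text{for all }X>0. \tag{3.6}$$
*Moreover, $h$ is constant on $I$, and $\max_{i\in I}\ell_i\asymp\sigma$.*

(ii) *The basic classes are exactly the minimal closed sets, and so are disjoint. On a basic class $I$, the matrix $Q_*$ has the same digraph as $\mathcal A_I$.*

(iii) *We have $h=Q_*h$, and $T$ is closed. In particular, $T$ contains a basic class.*

**Proof.** By (3.3),
$$q_i\asymp\sigma^{h_i},\qquad p_{i\alpha}\asymp\sigma^{h_i-h(\alpha)}\quad\text{if }a_{i\alpha}>0. \tag{3.7}$$
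Shares are at most one, so $h_i\ge0$, and $h_i\ge h(\alpha)$ when $a_{i\alpha}>0$. A share has a positive limit exactly when the corresponding inequality is an equality. This proves the first sentence of (iii).

Let $I$ be a basic class and $Y>0$ satisfy $F_I(Y)=\rho Y$. Let $\pi$ be the stationary vector of the irreducible matrix $P_{F_I}(Y)$. Lemma 2.2(i) gives (3.6), an inequality of the type studied in [7].

Substituting (3.5) in (3.6) yields $\sum\pi_i\ell_i\le\log(\lambda/\rho)=O(\sigma)$. Lemma 2.1 and (3.5) give $\max\ell_i\ge\sigma/\lambda$. If $i$ minimizes $h$ on $I$, then so do all its successors in the digraph of $\mathcal A_I$. Thus $h$ is constant on $I$, and (i) is proved.

It follows that $I$ is closed and that $Q_*$ has the stated digraph, so $I$ is a minimal closed set. Conversely, let $J$ be a minimal closed set. Then $Q_*$ is irreducible on $J$, and for $i\in J$ each share $p_{i\alpha}$ with a positive limit has $\alpha\in J^d$. So $\mathcal A_J$ is weakly irreducible and $F_J(Z_J)\ge(\rho-o(1))Z_J$. By Lemma 2.1, $\rho(\mathcal A_J)=\rho$. This proves (ii) and the rest of (iii). □

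**Theorem 3.2.** *For every nonnegative tensor, the height vector $h$ is the least solution $g\ge0$ of*
$$\begin{aligned}
g_i&\ge g(\alpha)&&\text{if }a_{i\alpha}>0,\\
g_i&\ge1&&\text{if }i\in R,\\
g_i&\ge1+g(\alpha)&&\text{if }(i,\alpha)\text{ is an exit}.
\end{aligned}\tag{3.8}$$
*With $\nu=\max_ih_i$, we have $\rho(\mathcal A+\tau\mathcal E)-\rho(\mathcal A)\sim c\tau^{1/\nu}$. Moreover $1\le\nu\le N$, and the upper bound is attained.*

**Proof.** Suppose first that $\rho>0$. By (3.7) and Lemma 3.1(i), $h$ solves (3.8).

Let $g$ be another solution. Like $h$, it is constant on basic classes. Suppose that $\max(h-g)>0$, and let $J$ be the set where this maximum is attained. For $i\in J$ we have
$$h_i>g_i,\qquad h_i-h(\alpha)>g_i-g(\alpha)\quad\text{if }\alpha\notin J^d. \tag{3.9}$$
By (3.7), $J$ is closed. Hence $J\cap R$ is a nonempty union of basic classes.

From a state of $J\cap R$, the chain leaves $J\cap R$ with probability $O(\sigma)$. By (3.7)–(3.9), it restarts or leaves $J$ with probability $o(\sigma)$. From any state of $J$, it reaches $J\cap R$ before restarting with probability $1-o(1)$, because the chain $Q_*$ does so almost surely. So at each visit to $J\cap R$, the probability of a restart before the next visit is $o(\sigma)$. This gives $\sigma H_i\to\infty$ on $J\cap R$, contrary to (3.4).

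If $\rho=0$, then $\lambda=\sigma$, and both exponents in (3.7) decrease by one. So $h$ again solves (3.8). If $\max(h-g)>0$ for a solution $g$, then (3.9) again shows that $J$ is closed. Then $H_i\to\infty$ on $J$, whereas $H$ is bounded by (3.4).

The asymptotic formula is (3.3). Since $R$ is nonempty, $\nu\ge1$. Theorem 3.1 gives $\nu\le N$, with equality for the tensor (3.1). □

For a matrix, $h_i$ is the largest number of basic classes met by a path from $i$. By [19], $\nu$ is then the size of the largest Jordan block for $\rho$.

**Corollary 3.1.** *The estimate $\rho(\mathcal A+\tau\mathcal E)-\rho(\mathcal A)=O(\tau)$ of [4, Assumption 3.1] holds if and only if, for every exit $(i,\alpha)$, no entry of $\alpha$ has a path to $R$. Paths of length zero are included.*

**Proof.** By (3.8), $h_j>0$ whenever $j$ has a path to $R$. An exit whose tuple contains such a $j$ therefore forces $\nu>1$. If there is no such exit, the indicator vector of these $j$ solves (3.8), and $\nu=1$. □

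**Remark.** The assumption is said in [4] to hold for all matrices, but it fails for a Jordan block of size two.

## 4. The one-step algorithm and convergence of the eigenvalue bounds

A *schedule* is a nonincreasing positive sequence $\tau_k$ with limit zero.

**Algorithm 4.1.**

Step 1. Choose a schedule and a vector $X^{(0)}>0$. Set $k=0$.

Step 2. Compute
$$X^{(k+1)}=F_{\tau_k}(X^{(k)}),\qquad\overline\lambda_k=\max_i\frac{X_i^{(k+1)}}{X_i^{(k)}},\qquad\underline\lambda_k=\min_i\frac{X_i^{(k+1)}}{X_i^{(k)}} .$$

Step 3. Increase $k$ by one and return to Step 2.

The normalized iterate is $x^{(k)}=(X^{(k)}/\psi(X^{(k)}))^{[1/d]}$. With a geometric schedule and $X^{(0)}=\mathbf 1$, these are the iterates of [4, Algorithm 4.5]. The bounds recorded there are evaluated after the step, and lie in $[\underline\lambda_k,\overline\lambda_k]$.

We write $\lambda_k,\sigma_k,P_k$ and $Z^{(k)}$ for the quantities of Section 3.2 at $\tau=\tau_k$. For $\kappa\ge0$, consider the conditions
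$$(\mathrm D_\kappa)\quad\sum_k\tau_k^\kappa=\infty,\qquad\qquad(\mathrm S_\kappa)\quad\frac{\tau_{k+\lceil\tau_k^{-\kappa}\rceil}}{\tau_k}\to1 .$$
Thus $(\mathrm S_0)$ means that $\tau_{k+1}/\tau_k\to1$. By iteration, $(\mathrm S_\kappa)$ implies the same limit with $\lceil L\tau_k^{-\kappa}\rceil$, for any fixed $L$.

**Theorem 4.1.** *Fix $m\ge2$ and a schedule.*

(i) *We have $\overline\lambda_k\to\rho$ for every nonnegative tensor of order $m$ and every $X^{(0)}>0$ if and only if $(\mathrm D_1)$ holds.*

(ii) *Both bounds tend to $\rho$ for all these tensors and initial vectors if and only if $(\mathrm D_1)$ and $(\mathrm S_0)$ hold.*

*The conditions remain necessary if only $X^{(0)}=\mathbf 1$ is considered.*

**Proof.** Put $s_k=\tau_k\psi(X^{(k)})$ and $g_k=\psi(X^{(k+1)})/\psi(X^{(k)})\in[\underline\lambda_k,\overline\lambda_k]$. Since $X_i\le\psi(X)$,
$$s_k\mathbf 1\ge(\tau_k/\overline\lambda_k)X^{(k+1)}. \tag{4.1}$$

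*Sufficiency in (i).* Monotonicity gives
$$X^{(k+2)}\le\overline\lambda_kF(X^{(k)})+g_ks_k\mathbf 1=\overline\lambda_kX^{(k+1)}-(\overline\lambda_k-g_k)s_k\mathbf 1 .$$
By (4.1),
$$\overline\lambda_{k+1}\le\overline\lambda_k-\tau_k(1-g_k/\overline\lambda_k). \tag{4.2}$$
For $k\ge j$, (3.2) gives $X^{(k)}\le\psi(X^{(k)})\lambda_jZ^{(j)}$. Applying $L$ steps, we get
$$g_kg_{k+1}\cdots g_{k+L-1}\le\lambda_j^{L+1}/\tau_j. \tag{4.3}$$

The sequence $\overline\lambda_k$ decreases to some $\mu\ge\rho$. Suppose that $\mu>\rho$, and choose $j$ and $\mu'$ with $\lambda_j<\mu'<\mu$. By (4.3), there is an $L$ such that every $L$ consecutive indices beyond $j$ include one with $g_k\le\mu'$. The sum of $\tau_k$ over these indices diverges, because the schedule is monotone. This contradicts (4.2).

*Sufficiency in (ii).* The case $\rho=0$ follows from (i). Otherwise scale the tensor and the schedule so that $\rho=1$. By (3.6) and (i),
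$$X_i^{(k+1)}/X_i^{(k)}\to1\qquad(i\in R). \tag{4.4}$$

We claim that $\max_{i\in R}X_i^{(k)}\ge c\,\psi(X^{(k)})$. We may assume that $U=[n]\setminus R$ is nonempty. Then $\rho(\mathcal A_U)<1$, since otherwise Lemma 3.1 would give a basic class inside $U$. Take the Perron vector of a small positive perturbation of $\mathcal A_U$, and extend it by small positive entries on $R$. This gives $Y>0$ and $\gamma<1$ such that $F_\tau(Y)_i\le\gamma Y_i$ for $i\in U$ and small $\tau$.

Let $b_k$ and $b_k'$ be the maxima of $X_i^{(k)}/Y_i$ over $[n]$ and over $R$. Then $b_{k+1}\le\max\{b'_{k+1},\gamma b_k\}$, while $b'_{k+1}/b'_k\to1$. So eventually $b_k=b_k'$, which proves the claim.

Fix $\epsilon\in(0,1)$ and put $\beta_k=\min\{\underline\lambda_k,1-\epsilon\}$. In step $k$, every term of $\psi$ is multiplied by at least $\beta_k$. By the claim and (4.4), a fixed fraction of $\psi$ is multiplied by $1-o(1)$. With $(\mathrm S_0)$, this gives $s_{k+1}\ge(\beta_k+c\epsilon)s_k$ for large $k$. Hence
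$$X^{(k+2)}\ge\beta_kX^{(k+1)}+c\epsilon s_k\mathbf 1,$$
and (4.1) yields $\underline\lambda_{k+1}\ge\beta_k+c\epsilon\tau_k$. By $(\mathrm D_1)$, $\liminf\underline\lambda_k\ge1-\epsilon$.

*Necessity.* Suppose that $\sum\tau_k<\infty$, and take $F(X)=M(2X_2,X_1/2)$, for which $\rho=M$. An unperturbed step sends $y=X_1/X_2$ to $4/y$. As long as $y\in[1/2,8]$, the perturbation changes the new value of $\log y$ by $O(\tau_k/M)$. For large $M$, the run from $\mathbf 1$ therefore has $y\le3/2$ at all even steps. At these steps $\overline\lambda_k\ge4M/3$.

Finally, take $F(X)=(X_1,0)$, so that $X_2^{(k+1)}=s_k$. If both bounds tend to $1$, then $s_{k+1}/s_k\to1$ and $g_k\to1$. This is $(\mathrm S_0)$. □

**Theorem 4.2.** *For $\tau_k=\log^2(k+8)/(k+8)$, every nonnegative tensor satisfies*
$$\overline\lambda_k-\rho\asymp\left(\frac{\log^2k}k\right)^{1/\nu}.$$
*For every schedule satisfying $(\mathrm D_1)$, we have $\sum_k(\overline\lambda_k-\rho)^\nu=\infty$. Thus no such schedule improves the exponent $1/\nu$ on any tensor.*

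**Proof.** Put $E_k=\overline\lambda_k-\rho$. Lemma 2.1 gives $E_k\ge\sigma_k\asymp\tau_k^{1/\nu}$. This proves the lower bound and the second assertion.

For $k\le j<2k$, let $t_j=\log(\overline\lambda_j/g_j)$. Since $g_j\ge\tau_j$, we have $0\le t_j\le C\log k$. Using (4.3), then (4.2) and $1-e^{-t}\ge t/(1+t)$, we obtain
$$k\log\frac{\overline\lambda_{2k}}{\lambda_k}-C\log k\le\sum_{j=k}^{2k-1}t_j\le\frac{C\log k}{\tau_{2k}}E_k .$$
Thus $E_{2k}\le\sigma_k+C(\log k)/k+o(1)E_k$. As $\nu\ge1$ and $\sigma_{2k}\asymp\sigma_k$, the ratio $E_k/\sigma_k$ is bounded along powers of two. Monotonicity of $E_k$ completes the proof. □

## 5. Convergence of the iterates

Put $\omega_k=d_H(X^{(k)},Z^{(k)})$.

**Definition 5.1.** A schedule *tracks* $\mathcal A$ if $\omega_k\to0$ for every run of Algorithm 4.1, started at any index from any positive vector.

Equivalently, $x_i^{(k)}/x_i(\tau_k)\to1$ for every $i$. Tracking implies that $x^{(k)}\to x^*$. It also implies that both bounds tend to $\rho$, since they lie within a factor $e^{\omega_k}$ of $\lambda_k$.

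By (3.3), for small $\tau'\le\tau$,
$$d_H(Z(\tau),Z(\tau'))\le C\log(\tau/\tau'). \tag{5.1}$$

### 5.1. Contraction estimates

Positivity of $\mathcal A+\tau\mathcal E$ alone guarantees contraction in about $1/\tau$ steps. We first show that about $\tau^{-1/\nu}$ steps suffice.

**Lemma 5.1.** *Suppose that $\rho>0$. There is a constant $L$ such that $\operatorname{osc}(P^K\xi)\le\frac14\operatorname{osc}\xi$ for all small $\tau$, all $K\ge L/\sigma$ and all $\xi$.*

**Proof.** The matrix $P$ is positive, so its eigenvalue $1$ is simple. Let $\pi$ be its stationary vector. We claim that every other eigenvalue $\mu$ satisfies $1-|\mu|\ge c\sigma$.

If not, there is a sequence $\tau\to0$ with $Pf=\mu f$, $f\ne0$, $\mu\ne1$ and $1-|\mu|=o(\sigma)$. Let $\zeta$ be the time of the first restart. By (3.4), Markov's inequality and the Markov property,
$$\Pr_i(\zeta>t)\le2e^{-c\sigma t}. \tag{5.2}$$
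So the spectral radius of $Q$ is smaller than $|\mu|$. Since $(\mu-Q)f=q\,x(\tau)^\top f$, we may normalize by $x(\tau)^\top f=1$. Then
$$f_i=\sum_{t\ge1}\mu^{-t}(Q^{t-1}q)_i=\mathbb E_i\,\mu^{-\zeta}.$$
By (5.2), $|f_i|\le1+o(1)$. Since $x(\tau)^\top f=1$ and $x^*$ is positive on $T$, we get $f_i\to1$ on $T$. The set $T$ is closed, so $Pf=\mu f$ gives $\mu\to1$.

The Dmitriev–Dynkin inequality [5] (see also [14]) states that every eigenvalue of an $n\times n$ stochastic matrix, $n\ge2$, satisfies
$$|\operatorname{Im}\mu|\le\cot(\pi/n)\,(1-\operatorname{Re}\mu).$$
For $\mu$ near $1$, it gives $|1-\mu|\le C(1-|\mu|)=o(\sigma)$. By (5.2), $f\to\mathbf 1$. This contradicts $\pi^\top f=0$ and proves the claim.

Now let $K'=\lceil L'/\sigma\rceil$ and $B=P^{K'}-\mathbf 1\pi^\top$. Then $\|B\|_\infty\le2$, and the eigenvalues of $B$ have modulus at most $e^{-cL'}$. By the Cayley–Hamilton theorem,
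$$\|B^n\|_\infty\le(2+e^{-cL'})^n-2^n\le\tfrac14$$
for large $L'$. Since $B^n=P^{nK'}-\mathbf 1\pi^\top$, the lemma follows. □

**Lemma 5.2.** *Suppose that $\rho>0$. For any schedule, large $k$ and $K=\lceil L/\sigma_k\rceil$,*
$$\omega_{k+K}\le\omega_k-\tfrac12\min\{\omega_k,1\}+C\log(\tau_k/\tau_{k+K}).$$

**Proof.** Evaluate $\lambda,Z,P,q,H$ at $\tau_k$. Put $\Delta=\log(\tau_k/\tau_{k+K})$ and $\xi^{(t)}=\log(X^{(k+t)}/(\lambda^tZ))$. During these $K$ steps, the perturbation terms, whose total share is $q$, are multiplied by factors in $[e^{-\Delta},1]$. The proof of Lemma 2.2(i) therefore gives
$$P\xi^{(t)}-\Delta q\le\xi^{(t+1)}\le\log(Pe^{\xi^{(t)}}).$$
Iterating, and using Hoeffding's lemma for the last inequality, we obtain
$$P^K\xi^{(0)}-\Delta\sum_{t<K}P^tq\le\xi^{(K)}\le\log(P^Ke^{\xi^{(0)}})\le P^K\xi^{(0)}+\frac{\omega_k^2}8\mathbf 1 .$$

Put $\overline H=x(\tau_k)^\top H$. By (3.4), $\overline H\asymp1/\sigma_k$ and $PH=H-\mathbf 1+\overline Hq$. Hence
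$$\sum_{t<K}P^tq=\frac{K\mathbf 1+P^KH-H}{\overline H}=O(1).$$
Lemma 5.1 and (5.1) now give $\omega_{k+K}\le\omega_k/2+C\Delta$ when $\omega_k\le1$. The general case follows from (2.1). □

The next estimate uses a fixed number of steps and allows faster schedules.

**Lemma 5.3.** *Suppose that $d_H(Z^{(k)},Z^{(k+1)})\to0$. Fix $K$, and suppose that $P_{k+K-1}\cdots P_k$ has a column with all entries at least $\theta_k$. Let $Y^{(k)}>0$ satisfy $d_H(Y^{(k)},Z^{(k)})\to0$. Put*
$$\epsilon_k=d_H(F_{\tau_k}(Y^{(k)}),Y^{(k+1)}),\qquad\omega_k'=d_H(X^{(k)},Y^{(k)}).$$
*Then, for large $k$,*
$$\omega'_{k+K}\le\omega'_k-c\theta_k\min\{\omega'_k,1\}+\epsilon_k+\cdots+\epsilon_{k+K-1}.$$

**Proof.** Let $\Phi$ be the composition of the $K$ steps. A point within distance $1$ of $Y^{(k)}$ stays within distance $4$ of the corresponding vectors $Z^{(j)}$ during these steps. By Lemma 2.2(ii), the logarithmic Jacobian of $\Phi$ at such a point is at least $e^{-4K}P_{k+K-1}\cdots P_k$.

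A stochastic matrix with a column bounded below by $\theta$ contracts oscillation by the factor $1-\theta$. Integrating along a segment in logarithmic coordinates, we find
$$d_H(\Phi X,\Phi Y^{(k)})\le(1-e^{-4K}\theta_k)\,d_H(X,Y^{(k)})\qquad\text{if }d_H(X,Y^{(k)})\le1.$$
By nonexpansiveness, $d_H(\Phi Y^{(k)},Y^{(k+K)})\le\epsilon_k+\cdots+\epsilon_{k+K-1}$. Now apply (2.1). □

### 5.2. The criterion for a given tensor

A basic class $I$ is *aperiodic* if the cycle lengths in the digraph of $\mathcal A_I$ have greatest common divisor one.

**Theorem 5.1.** *Let $\mathcal A$ be nonnegative with $\rho(\mathcal A)>0$.*

(i) *If two basic classes have different heights, a schedule tracks $\mathcal A$ if and only if it satisfies $(\mathrm S_{1/\nu})$.*

(ii) *If all basic classes have the same height, a schedule tracks $\mathcal A$ if and only if both of the following hold:*

- (a) *$(\mathrm S_0)$ holds, or $h$ is constant;*
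- (b) *$(\mathrm D_{1/\nu})$ holds, or there is only one basic class and it is aperiodic.*

**Proof.** *Sufficiency in (i).* Starting from a large index, define
$$k_{j+1}=k_j+\lceil L/\sigma_{k_j}\rceil. \tag{5.3}$$
By $(\mathrm S_{1/\nu})$, $\tau_{k_{j+1}}/\tau_{k_j}\to1$. Lemmas 5.2 and 2.3 give $\omega_{k_j}\to0$. Nonexpansiveness and (5.1) cover the intermediate indices.

*Necessity in (i).* We assume only that $\omega_k\to0$ for one run. Let $I$ be a basic class of height $h_I$, and define
$$G_k(X)_i=\frac{F_I(X)_i}{1-\ell_i(\tau_k)}\quad(i\in I),\qquad V^{(k)}=\tau_k^{h_I/\nu}Z_I^{(k)} .$$
By (3.5), $G_k(V^{(k)})=\lambda_kV^{(k)}$. By (3.3), the sequence $\log V^{(k)}$ has bounded variation.

By Lemma 2.2(ii), the terms outside $F_I$ have total share $\ell_i(\tau_k)+o(\sigma_k)$ at $X^{(k)}$. Thus
$$X_I^{(k+1)}=e^{o(\sigma_k)}G_k(X_I^{(k)}).$$
Let $l=k+\lceil\tau_k^{-1/\nu}\rceil$, so that $\sum_{k\le j<l}\sigma_j=O(1)$. The vector $X_I^{(k)}$ is proportional to $V^{(k)}$ up to a factor $1+o(1)$, and each $G_j$ is monotone and homogeneous. It follows that
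$$X_i^{(l)}\sim\lambda_k\cdots\lambda_{l-1}X_i^{(k)}\qquad(i\in I).$$

The multiplier is the same for all basic classes. On the other hand, $\omega_k\to0$ gives $X_i^{(k)}/X_j^{(k)}\sim c\tau_k^{(h_j-h_i)/\nu}$. Choosing $i,j\in R$ of different heights yields $\tau_l/\tau_k\to1$.

*Necessity in (ii).* By (3.3), condition (a) is equivalent to $d_H(Z^{(k)},Z^{(k+1)})\to0$. This distance is at most $\omega_k+\omega_{k+1}$, so tracking implies (a).

Suppose that the schedule tracks $\mathcal A$ but (b) fails, so that $\sum\sigma_k<\infty$. Take one run. At a large index $k_0$, start a second run by doubling its coordinates on one cyclic subclass of one basic class. For an aperiodic class, this means the whole class.

Both runs stay within distance $1$ of $Z^{(k)}$. So on every basic class $I$, each run agrees with the $F_I$-orbit of its value at $k_0$ up to a factor $\exp(C\sum_{k\ge k_0}\sigma_k)$. Under $F_I$, the factor $2$ passes unchanged from a cyclic subclass to the preceding one. Since (b) fails, the quotient of these orbits takes both values $1$ and $2$ on $R$ at every step. For large $k_0$, the two runs therefore remain at distance at least $\frac12\log2$. This contradicts tracking.

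*Sufficiency in (ii).* Here $R\subset T$. Every state has a path to $R$ in the digraph of $P_*$. Indeed, the chain $Q_*$ almost surely reaches $R$ or restarts, and a restart can land at any state of $T$.

If there is a single basic class and it is aperiodic, some power $P_*^K$ has a positive column. Apply Lemma 5.3 with $Y^{(k)}=Z^{(k)}$, $\theta_k=c$ and $\epsilon_k\to0$. Lemma 2.3, applied to each residue class modulo $K$, gives tracking.

Assume from now on that $\sum\sigma_k=\infty$. We first show that Lemma 5.3 applies with $K=4n$ and $\theta_k=c\sigma_{k+K}$. By Lemma 3.1(i), each basic class has a restart or an exit of probability $\asymp\sigma$. Such an exit has $h(\alpha)=\nu-1$, so it can lead to a state $j$ with $h_j<\nu$. From $j$, the chain $Q_*$ restarts with positive probability. Otherwise it would reach $R$ almost surely, and $h=Q_*h$ would give $h_j=\nu$.

So from any state there is a path of at most $4n$ steps that ends with a restart. At most one of its steps has probability of order $\sigma$, and the others have probabilities bounded below. Fix $j_0\in R$. We may choose the landing state of the restart in the class of $j_0$ so that a walk of the remaining length ends at $j_0$. This proves the column bound.

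It remains to choose $Y^{(k)}$. Put
$$W^{(k)}=\lambda_0\cdots\lambda_{k-1}\,x(\tau_k)^{[d]},\qquad b^{(k)}=\log\frac{F_{\tau_k}(W^{(k)})}{W^{(k+1)}}=d\log\frac{x(\tau_k)}{x(\tau_{k+1})} .$$
By (a) and (3.3), $b^{(k)}\to0$, and $\sum_k|b_i^{(k)}|<\infty$ for $i\in T$. If $h$ is constant, take $Y^{(k)}=W^{(k)}$. The errors $\epsilon_k$ are then summable, and Lemmas 5.3 and 2.3 apply.

Otherwise $(\mathrm S_0)$ holds. Set $Y^{(k_0)}=W^{(k_0)}$ at a large index, and define
$$Y_i^{(k+1)}=\begin{cases}W_i^{(k+1)},&i\in R,\\F_{\tau_k}(Y^{(k)})_i,&i\notin R.\end{cases}$$
The vector $\eta^{(k)}=\log(Y^{(k)}/W^{(k)})$ vanishes on $R$. While $\|\eta^{(k)}\|_\infty\le1$, integration along a segment and Lemma 2.2(ii) give
$$\log\frac{F_{\tau_k}(Y^{(k)})}{W^{(k+1)}}=\widetilde P_k\eta^{(k)}+b^{(k)},\qquad e^{-2}P_k\le\widetilde P_k\le e^2P_k, \tag{5.4}$$
with $\widetilde P_k$ stochastic. Every state has a $P_*$-path to $R$ of length at most $n$. Hence
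$$\|\eta^{(k+1)}\|_\infty\le\|\eta^{(k)}\|_\infty+o(1),\qquad\|\eta^{(k+n)}\|_\infty\le(1-c)\|\eta^{(k)}\|_\infty+o(1).$$
For large $k_0$, the norm therefore stays below $1$ and tends to zero.

From a state of $R$, the matrix $\widetilde P_k$ puts mass $O(\sigma_k)$ outside $R$. So (5.4) gives
$$\epsilon_k\le C\sigma_k\|\eta^{(k)}\|_\infty+2\max_{i\in R}|b_i^{(k)}|.$$
This is $o(\sigma_k)$ plus a summable sequence. Since $\sigma_{k+K}\sim\sigma_k$, Lemmas 5.3 and 2.3 complete the proof. □

**Remark.** For $\rho>0$, the geometric schedules of [4] track $\mathcal A$ exactly when $h$ is constant and there is a single basic class, which is aperiodic. This includes all weakly primitive tensors, and so confirms that essential positivity can be weakened. The schedule $\tau_k=(k+1)^{-\beta}$ tracks $\mathcal A$ whenever $\rho>0$ and $0<\beta<\nu$. In case (i), it does so only for these $\beta$.

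### 5.3. The criterion for all tensors

**Theorem 5.2.** *Fix $m\ge3$. The following properties of a schedule are equivalent.*

(i) *For every nonnegative tensor of order $m$ and any dimension, the run from $\mathbf 1$ satisfies $\underline\lambda_k,\overline\lambda_k\to\rho$, and $x^{(k)}$ converges.*

(ii) *The schedule satisfies $(\mathrm D_1)$, and $(\mathrm S_\kappa)$ for every $\kappa\in[0,1)$.*

(iii) *The schedule tracks every nonnegative tensor of order $m$. In particular, $x^{(k)}\to x^*$ from every positive initial vector.*

**Proof.** We have already seen that (iii) implies (i).

Assume (ii). If $\rho>0$, Theorem 5.1 gives tracking, because basic classes have height at least one and so $\nu>1$ in case (i) of that theorem.

If $\rho=0$, then $q_i\ge\tau/\lambda\asymp\tau^\kappa$ with $\kappa=1-1/\nu<1$. Hence $P_k$ has a column bounded below by $c\tau_k^\kappa$. Apply Lemma 5.3 with $K=1$ and $Y^{(k)}=Z^{(k)}$. By (5.1) and $(\mathrm S_\kappa)$, a block of $\lceil\tau_k^{-\kappa}\rceil$ indices starting at $k$ has $\sum\theta_j\ge c$ and $\sum\epsilon_j=o(1)$. So Lemma 2.3 applies, and (iii) follows.

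Now assume (i). Theorem 4.1 gives $(\mathrm D_1)$ and $(\mathrm S_0)$. For each integer $r\ge2$, we construct a tensor that forces $(\mathrm S_{r/(r+1)})$.

Its indices are $0,a,b,c,u_1,\dots,u_{r-1},v_1,\dots,v_r$. Write $u_0=v_0=0$, $u_r=a$ and $v_{r+1}=b$. Set
$$F(X)_0=0,\qquad F(X)_a=X_a,\qquad F(X)_b=X_b+X_{u_1},\qquad F(X)_c=X_c+X_{v_1}.$$
At each interior vertex of the paths $w=u$ and $w=v$, set
$$F(X)_{w_l}=\big(X_{w_{l-1}}X_{w_{l+1}}X_{w_l}^{d-2}\big)^{1/d}.$$
This is where $m\ge3$ is used.

A basic class containing an interior vertex would contain all earlier vertices of its path, including $0$, which is impossible. So $\rho=1$ and the basic classes are $\{a\},\{b\},\{c\}$. Theorem 3.2 gives
$$h_{u_l}=h_{v_l}=l/r,\qquad h_a=1,\qquad h_b=h_c=\nu=1+1/r .$$
In particular, $T=\{b,c\}$. The necessity proof of Theorem 5.1(i) used only one run, so it suffices to show that $\omega_k\to0$ for the run from $\mathbf 1$.

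*Step 1: the limit of $x^{(k)}$ is $x^*$.* Suppose that $\liminf\omega_k>0$. Summing Lemma 5.2 over the blocks (5.3) shows that $\tau_{k_j}$ decreases exponentially in $j$. Block $j$ contributes $O(\tau_{k_j}^{1-1/\nu})$ to $\sum\tau_k$, so this series converges. That contradicts $(\mathrm D_1)$. Thus $x^*$ is a cluster point of $x^{(k)}$, and hence its limit.

*Step 2: reduction to one coordinate.* We suppress $k$ and put
$$y_i=\frac{X_i}{sZ_i}=\left(\frac{x_i^{(k)}}{x_i(\tau_k)}\right)^d,\qquad s=\tau_k\psi(X^{(k)}).$$
Step 1 gives $y_b,y_c\to1$. Since both bounds tend to one, $X^{(k+1)}\sim X^{(k)}$. This gives $X_0\sim s$, so that $y_0\to1$. It also gives $s=o(X_a)$ and $s=o(X_b)$.

At an interior vertex, $X_{w_l}\sim F(X)_{w_l}+s$. So the second differences of $\log X_{w_l}$ along each path are at most $o(1)$. By comparison with linear interpolation, $X_{w_l}/s\to\infty$ for $l\ge1$. The term $s$ is therefore negligible, and the second differences tend to zero. The same argument applies to $Z$, with $1$ in place of $s$. Consequently
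$$y_{u_l}\sim y_a^{l/r},\qquad y_{v_l}\to1. \tag{5.5}$$
By (3.2), $Z_{u_1}\sim\sigma Z_b$ and $Z_{v_1}\sim\sigma Z_c$. Writing $z_k$ for $y_a$ at step $k$, we obtain
$$\log\frac{X_b^{(k+1)}}{X_b^{(k)}}\sim\sigma_kz_k^{1/r},\qquad\log\frac{X_c^{(k+1)}}{X_c^{(k)}}\sim\sigma_k. \tag{5.6}$$

*Step 3: $z_k\to1$.* Fix $\gamma>0$, and consider intervals $[k,l]$ with $k\to\infty$ and $\sum_{k\le j<l}\sigma_j\to\gamma$. The quotient $X_b/X_c$ has a positive limit. By (5.6), the $\sigma_j$-weighted mean of $z_j^{1/r}$ over such an interval therefore tends to one.

Since $Z_a=1/\sigma$, the number $z_j$ is asymptotic to a constant multiple of
$$X_a^{(j)}\,\tau_j^{1/\nu-1}/X_c^{(j)} .$$
The first two factors are nondecreasing, and $X_c$ grows by at most $e^{\gamma+o(1)}$ on the interval. Hence $z_{j'}\ge e^{-\gamma-o(1)}z_j$ for $k\le j\le j'\le l$. Comparison with the mean gives
$$z_k\le e^{\gamma+o(1)},\qquad z_l\ge e^{-\gamma-o(1)}.$$
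As $\sigma_j\to0$ and $\sum\sigma_j=\infty$, every large index is the left end of one such interval and the right end of another. Letting $\gamma\to0$ gives $z_k\to1$. By (5.5), $\omega_k\to0$. □

Condition (ii) holds for $\tau_k=1/(k+1)$, for $\tau_k=1/((k+2)\log(k+2))$, and for the schedule of Theorem 4.2. It fails for every geometric schedule.

## 6. Singular values and examples

Let $\mathcal B\in\mathbb R^{n_1\times\cdots\times n_m}$ be nonnegative and nonzero, and let $\mathcal A=\operatorname{sym}(\mathcal B)$ be its symmetric embedding. By [4, Theorem 5.9 and Corollary 5.2], the largest H-singular value of $\mathcal B$ is $\rho(\mathcal A)/(m-1)!$. The blocks of an eigenvector with nonzero eigenvalue are singular vectors of $\mathcal B$.

**Corollary 6.1.** *A nonzero symmetric nonnegative tensor has index one, and is tracked by every schedule satisfying $(\mathrm D_1)$ and $(\mathrm S_0)$. For such a schedule, Algorithm 4.1 applied to $\operatorname{sym}(\mathcal B)$ gives the largest H-singular value of $\mathcal B$ and corresponding singular vectors in the limit.*

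**Proof.** Let $a_{i_1\cdots i_m}>0$. By symmetry and (3.8), each $h_{i_t}$ is at least the mean of the other $m-1$ heights. So these heights are equal, and (3.8) shows that there are no exits. Thus $\rho>0$, and $\nu=1$ by Corollary 3.1. Now apply Theorem 5.1(ii). □

We finish with two of the test tensors of [4].

**Example 6.1.** The tensor of [4, Example 6.5] has nonzero entries $a_{122}$, $a_{211}$ and $a_{213}$. Its only basic class is $\{1,2\}$, which has period two. The exit gives $h_2\ge1+(h_1+h_3)/2$, so $h=(2,2,0)$. The perturbation error has order $\sqrt\tau$. A schedule tracks this tensor exactly when $\tau_{k+1}/\tau_k\to1$ and $\sum\sqrt{\tau_k}=\infty$.

**Example 6.2.** The tensor of [4, Example 6.6] has the single basic class $\{5\}$, which is aperiodic. The entry in position $(5,5,4)$ gives $h=(0,0,0,0,2)$. The perturbation error again has order $\sqrt\tau$, but a schedule tracks this tensor exactly when $\tau_{k+1}/\tau_k\to1$.
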